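# The exact price of choosing the kernel: limit laws for censored data, uniform over piecewise monotone kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest standardized random error of the Kaplan–Meier kernel density estimator when the kernel ranges over a whole shape class. The kernel may involve all scales between $a_n$ and $b_n$, where $b_n\to0$ and $na_n/\log n\to\infty$. We find the exact limit in probability on compact intervals, below the endpoint of the data, around which the density is continuous and positive. If $\log b_n/\log a_n\to0$, the constant $2$ in the classical rate $\{2\log(1/a_n)\}^{1/2}$ becomes $4$ for symmetric unimodal kernels, $3\sqrt3$ for unimodal kernels, and $3\sqrt3\,k$ for kernels with at most $k$ turning points. In general it is given by a cubic equation. If $\log b_n/\log a_n$ has a positive limit, $na_n/\log^3n\to\infty$ and the variance function is Hölder continuous, we also obtain a Gumbel limit with explicit scale and distribution-free centering. This gives bands for the smoothed density that remain valid for every data-driven choice of the kernel in the class.

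*AMS 2020 Classification:* 62G07, 62G15, 62N01, 60G15, 60G70, 60J80.

*Keywords and phrases:* Kaplan–Meier estimator, data-driven kernels, law of the logarithm, simultaneous bands, conic intrinsic volumes, branching random walk.

## 1 Introduction and main results

### 1.1 Outline of the results

Positive iid lifetimes $X_i$, with continuous distribution function $F$, are censored by an independent sequence of positive iid times $C_i$, with continuous distribution function $G$. We observe $X_i\wedge C_i$ and $1_{\{X_i\le C_i\}}$ for $i\le n$, and $F_n$ denotes the Kaplan–Meier estimator of $F$. Put $1-H:=(1-F)(1-G)$ and $\Theta:=\sup\{x:H(x)<1\}$.

Throughout, $F$ has a continuous positive density $f$ on a compact interval $J\subset[0,\Theta)$, and $I$ is a nondegenerate compact interval in the interior of $J$. We write $\varphi:=f/(1-G)$. We absorb the bandwidth into the kernel $K$, put $K_x:=K(x-\cdot)$, and define
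$$
f_{n,K}(x):=\int K_x\,dF_n,\qquad f_K(x):=\int K_x\,dF,\qquad
Z_n(K,x):=\frac{\sqrt n\,\{f_{n,K}(x)-f_K(x)\}}{\|K\|_2\sqrt{\varphi(x)}} .
$$

For $K=h^{-1}K_0(\cdot/h)$, Ouadah [21] showed that $\sup_{x\in I}|Z_n(K,x)|$ behaves like $\{2\log(1/h)\}^{1/2}$. Her result is uniform over all consistent bandwidths $h$, and over kernels $K_0$ of integral one with a common support and a common bound on their variation. The purpose of this uniformity is to let the data choose both $h$ and $K_0$.

Each of these kernels, however, lives on a single scale. An average of two estimators with very different bandwidths already falls outside the theorem. We ask what it costs to choose the kernel from the data when only its shape and its extreme scales are prescribed.

The answer is given in §1.2 (Theorems 1 and 2). It rests on a limit law for white noise, stated in §1.3 (Theorem 3). The proofs are in §2. In §3 we treat averaged estimators, failure rates and simultaneous bands.

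### 1.2 Kernel lifetime density estimation

A *kernel* is a bounded, compactly supported Borel function with $\|K\|_2>0$. Its *inner radius* and *outer radius* are
$$
a(K):=\frac{\|K\|_2^2}{2\sup|K|^2},\qquad b(K):=\inf\{b: K=0\text{ outside }[-b,b]\}.
$$
We have $a(K)\le b(K)$, with equality for centered uniform kernels. For $K=h^{-1}K_0(\cdot/h)$, both radii are proportional to $h$.

Let $\mathcal K_0$ be the class of even kernels that are nonincreasing on $[0,\infty)$. For $k\ge1$, let $\mathcal K_k$ be the class of kernels with at most $k$ *turning points*. This means that $K$ is monotone on each of the $k+1$ closed intervals determined by some $t_1\le\dots\le t_k$. Up to sign, $\mathcal K_1$ is the class of all unimodal kernels. Set
$$
\mathcal K_k(a,b):=\{K\in\mathcal K_k: a(K)\ge a,\ b(K)\le b\},\qquad
S_{n,k}(a,b):=\sup_{K\in\mathcal K_k(a,b)}\ \sup_{x\in I}|Z_n(K,x)| .
$$
Probabilities are understood as outer probabilities where necessary.

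Let $\beta_0(z):=(1+z)/2$, and $\beta_k(z):=kz$ for $k\ge1$. For $p,q\ge0$ and $0\le\rho\le1$, define
$$
\Psi_k(p,q):=\inf_{z>1}\frac{2\{p+q\beta_k(z)\}}{1-z^{-2}},\qquad c_k(\rho):=\Psi_k(\rho,1-\rho). \tag{1}
$$
The function $c_k$ is concave and upper semicontinuous on $[0,1]$, hence continuous, and $c_k(1)=2$. For $\rho<1$, differentiation shows that the infimum is attained at a single point $z\ge\sqrt3$, with
$$
\begin{aligned}
z^3-3z&=\frac{2(1+\rho)}{1-\rho}, & c_0(\rho)&=\tfrac12(1-\rho)z^3 &&(k=0),\\
z^3-3z&=\frac{2\rho}{k(1-\rho)}, & c_k(\rho)&=k(1-\rho)z^3 &&(k\ge1).
\end{aligned}
$$
In this case $c_k(\rho)>2$, and we put $\theta_k(\rho):=1-z^{-2}$. We also put $\theta_k(1):=1$.

**Theorem 1** *Fix $k\ge0$. Let $0<2a_n\le b_n$ satisfy*
$$
b_n\to0\quad\text{and}\quad na_n/\log n\to\infty, \tag{2}
$$
*and set $\mathcal H_n:=\{(a,b): a\ge a_n,\ 2a\le b\le b_n\}$. Then*
$$
\sup_{(a,b)\in\mathcal H_n}\left|\frac{S_{n,k}(a,b)^2}{\log(1/a)}-c_k\!\left(\frac{\log b}{\log a}\right)\right|=o_{\mathbb P}(1).
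$$

**Remark 1** 1°) If $\log b_n/\log a_n\to0$, then $S_{n,k}(a_n,b_n)^2/\log(1/a_n)$ has the following limits.

| Class of kernels | Limit |
|---|---|
| symmetric unimodal | $4$ |
| unimodal | $3\sqrt3$ |
| at most $k\ge1$ turning points | $3\sqrt3\,k$ |

For $a_n=n^{-1}\log^2n$ and $b_n=n^{-1/5}$, the first limit becomes $c_0(1/5)\approx3.72$.

2°) Multiplying $K$ by a nonzero constant does not change $|Z_n|$. The kernels used in the lower bound can be taken with nonzero integral, so the theorem also holds under the constraint $\int K=1$. For $k=0$, they are positive combinations of uniform kernels with radii in $[a,b]$. The theorem holds for this subclass with the same proof.

3°) The kernel class in [21] is defined without a common bound on the supports, although the proof there uses one. This bound cannot be dropped from the simultaneous band in §3.3 of [21], even without censoring. Indeed, if $K\in\mathcal K_0(a_n,b_n)$ has integral one, then $a_nK(a_n\cdot)$ has integral one and variation at most one. That band would therefore give the constant $2$ in place of $c_0(\rho)$.

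The next theorem gives the limit distribution. Let $W$ be a two-sided Wiener process, and write $W(g):=\int g\,dW$. Put
$$
S_k(a,b,\tau):=\sup_{K\in\mathcal K_k(a,b)}\ \sup_{0\le x\le\tau}\frac{|W(K_x)|}{\|K\|_2}.
$$
Let $u_n$ be the $e^{-1}$-quantile of $S_k(a_n,b_n,|I|)$. It depends on neither $F$ nor $G$.

**Theorem 2** *In the setting of Theorem 1, assume also that $\varphi$ is Hölder continuous on $J$, and that*
$$
na_n/\log^3n\to\infty\quad\text{and}\quad \log b_n/\log a_n\to\rho\in(0,1].
$$
*Then $u_n^2\sim c_k(\rho)\log(1/a_n)$ and, for every $s\in\mathbb R$,*
$$
\mathbb P\big(\theta_k(\rho)\,u_n\{S_{n,k}(a_n,b_n)-u_n\}\le s\big)\to\exp(-e^{-s}).
$$

**Remark 2** We do not obtain an expansion of $u_n$ beyond its leading term, nor a limit distribution when $\rho=0$.

We now compare these results with earlier work. For one kernel and one bandwidth sequence, the law of the logarithm under censoring is due to Diehl and Stute [12] and Deheuvels and Einmahl [10]. The Gumbel limit for uncensored data goes back to Bickel and Rosenblatt [3].

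Uniformity in the bandwidth was developed by Einmahl and Mason [15] and, with exact constants, by Deheuvels and Ouadah [11] and Ouadah [21]. Dümbgen and Spokoiny [13] and Armstrong and Kolesár [1] calibrate searches over the bandwidths of a given kernel. Chernozhukov, Chetverikov and Kato [9] construct bootstrap bands for classes of VC type. In our problem, the freedom in the shape of the kernel contributes at the same order as the freedom in $x$, and so it changes the leading constant.

The closest estimates that we know come from unimodal regression. There, Bellec [2] and Chatterjee and Lafferty [8] obtain bounds of logarithmic order, without a sharp constant. Like them, we take a union bound over the position of the mode. Kabluchko [16] has recently computed intrinsic volumes of continuous cones related to our problem at a single point $x$.

### 1.3 A limit law for white noise

**Theorem 3** *Fix $k\ge0$. For $0<a\le b\le\tau$, put $N:=\log(\tau/a)$ and $\rho_N:=\log(\tau/b)/N$, and write $S:=S_k(a,b,\tau)$.*

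(i) *As $N\to\infty$, uniformly in $a,b,\tau$,*
$$
N^{-1/2}\,\mathbb ES-c_k(\rho_N)^{1/2}\to0 .
$$

(ii) *Let $u$ be the $e^{-1}$-quantile of $S$. If $N\to\infty$ and $\rho_N\to\rho\in(0,1]$, then $u^2\sim c_k(\rho)N$, and $\theta_k(\rho)\,u(S-u)$ converges in law to the standard Gumbel distribution.*

Part (i) is complemented by the Gaussian concentration inequality (see [6]):
$$
\mathbb P\big(\pm(S-\mathbb ES)>t\big)\le e^{-t^2/2},\qquad t>0. \tag{3}
$$

**Remark 3** The upper bound in (i) follows from exact exponential moments for projections on monotone cones. To show that it is attained, we embed a branching random walk in the noise and turn its best paths into kernels. Comparison with a tree is a familiar method for logarithmically correlated fields; see Bolthausen, Deuschel and Giacomin [5]. Part (ii) is deduced from part (i) through Ehrhard's inequality, a classical source of regularity for laws of Gaussian suprema (see Lifshits [18]).

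## 2 Proofs

The letter $M$ denotes constants that do not depend on $n,a,b,\tau$ and may change from line to line. The total variation $V(K)$ and the $L^1$ norm of a kernel $K\in\mathcal K_k(a,b)$ satisfy
$$
V(K)\le2(k+1)\sup|K|\le2(k+1)a^{-1/2}\|K\|_2,\qquad \|K\|_1\le\sqrt{2b}\,\|K\|_2. \tag{4}
$$
We define integrals of $K_x$ against continuous processes pathwise, by integration by parts. By (4), $S_k(a,b,\tau)$ is then a continuous seminorm of the Wiener path, and the Gaussian suprema below reduce to countable ones.

### 2.1 Proof of Theorems 1 and 2

In this section we take Theorem 3 for granted. We use the following strong approximation, due to Major and Rejtő [19] and Burke, Csörgő and Horváth [7].

**Fact 1** *Put $\gamma(t):=\int_0^t(1-F)^{-2}(1-G)^{-1}dF$. On a suitable probability space there are Wiener processes $W_n$ such that*
$$
\sup_{t\in J}\big|\sqrt n\,(F_n-F)(t)-(1-F(t))W_n(\gamma(t))\big|=O_{\mathbb P}(n^{-1/2}\log n).
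$$

The *Gaussian width* of a subset of a Hilbert space is the expected supremum of an isonormal process over that subset. The next lemma does not depend on Theorem 3 and will be used again in §2.2.

**Lemma 1** *Let $\mathcal T_1,\dots,\mathcal T_\nu$ be subsets of the unit ball of a separable Hilbert space, each of Gaussian width at most $\Gamma$. Let $\mathsf D_1,\dots,\mathsf D_\nu$ be linear maps from this space into $L^2(\mathbb R)$, of norm at most $\eta$. Then, for $t>0$,*
$$
\mathbb P\Big(\max_{i\le\nu}\sup_{y\in\mathcal T_i}W(\mathsf D_iy)>\eta\big\{\Gamma+\sqrt{2\log\nu+2t}\big\}\Big)\le e^{-t}.
$$

**Proof.** By the Sudakov–Fernique inequality, each supremum has mean at most $\eta\Gamma$. All variances are at most $\eta^2$. Apply Gaussian concentration and sum over $i$. □

On $J$ we have $(1-F)^2\gamma'=\varphi$. Hence $(1-F)\,d(W_n\circ\gamma)=\sqrt\varphi\,dW$ on $J$, for a Wiener process $W$ depending on $n$. Put
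$$
\widetilde Z(K,x):=\frac{W(\sqrt\varphi\,K_x)}{\|K\|_2\sqrt{\varphi(x)}},\qquad Z(K,x):=\frac{W(K_x)}{\|K\|_2}.
$$
Write $\|\cdot\|_{a,b}$ for the supremum norm over $\mathcal K_k(a,b)\times I$, and set
$$
\varepsilon(b):=\sup\Big\{\big|\sqrt{\varphi(s)/\varphi(t)}-1\big|: s,t\in J,\ |s-t|\le2b\Big\}.
$$

**Lemma 2** *There are $b_0>0$ and $\zeta_n=O_{\mathbb P}(1)$ such that, for all $a\le b\le b_0$,*
$$
\|Z_n-\widetilde Z\|_{a,b}\le\zeta_n\Big(\sqrt b+\frac{\log n}{\sqrt{na}}\Big) \tag{5}
$$
*and*
$$
\mathbb P\Big(\|\widetilde Z-Z\|_{a,b}>M\varepsilon(b)\sqrt{\log(1/a)}\Big)\le2a. \tag{6}
$$

**Proof.** For small $b$, the support of $K_x$ is interior to $J$. Fact 1 and integration by parts give, uniformly in $K$ and $x$,
$$
\sqrt n\,\{f_{n,K}(x)-f_K(x)\}=W(\sqrt\varphi\,K_x)-\int K_x\,(W_n\circ\gamma)\,dF+V(K)\,O_{\mathbb P}(n^{-1/2}\log n).
$$
The middle term is $\|K\|_1O_{\mathbb P}(1)$, so (4) yields (5).

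For (6), cut $I$ into $\nu=\lceil|I|/b\rceil$ intervals $I_i$ of length at most $b$, and choose $x_i\in I_i$. Let $\mathsf D_i$ be multiplication by $\sqrt{\varphi/\varphi(x_i)}-1$ on $I_i+[-b,b]$, and by zero elsewhere. Its norm is at most $\varepsilon(b)$. For $x\in I_i$,
$$
\widetilde Z(K,x)=\sqrt{\varphi(x_i)/\varphi(x)}\,\big\{Z(K,x)+W(\mathsf D_iK_x)/\|K\|_2\big\}.
$$
By Theorem 3(i), $\Gamma:=\mathbb E\|Z\|_{a,b}\le M\sqrt{\log(1/a)}$. Apply Lemma 1 with $t=\log(1/a)$ to the sets $\{\pm K_x/\|K\|_2:K\in\mathcal K_k(a,b),\,x\in I_i\}$. By (3), we also have $\|Z\|_{a,b}\le\Gamma+\sqrt{2t}$ outside an event of probability at most $a$. Together these bounds give (6). □

**Proof of Theorem 1.** Fix $\epsilon>0$. Combine Theorem 3(i), (3), (6) and the uniform continuity of $c_k$. For all small $b$ and all $a\le b$, we obtain
$$
\mathbb P\left(\left|\frac{\|\widetilde Z\|_{a,b}}{\sqrt{\log(1/a)}}-c_k\Big(\frac{\log b}{\log a}\Big)^{1/2}\right|>3\epsilon\right)\le2a^{\epsilon^2/2}+2a .
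$$
Sum this over the dyadic pairs $a=2^{-i}\le b=2^{-j}\le2b_n$. There are at most $i$ values of $j$ for each $i$, so the sum tends to zero.

The quantity $\|\widetilde Z\|_{a,b}$ increases with the interval $[a,b]$. If $(a,b)\in\mathcal H_n$, then $[a,b]$ contains a power of $2$. It therefore lies between two intervals with dyadic endpoints, each within a factor $2$ of $a$ or $b$. The convergence thus holds uniformly on $\mathcal H_n$.

Finally, the bound in (5) is $o_{\mathbb P}(\sqrt{\log(1/a)})$ uniformly on $\mathcal H_n$. For $a\le n^{-1/2}$ this follows from (2) and $\log(1/a)\ge\frac12\log n$. For larger $a$, the bound is $o_{\mathbb P}(1)$. □

**Proof of Theorem 2.** Here $\log(1/a_n)$ is both $O(\log n)$ and $O(\log(1/b_n))$, and $\varepsilon(b_n)$ is bounded by a constant times a positive power of $b_n$. Lemma 2 therefore gives
$$
\|Z_n-Z\|_{a_n,b_n}=o_{\mathbb P}\big(\{\log(1/a_n)\}^{-1/2}\big).
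$$
Apply Theorem 3(ii). □

### 2.2 Proof of Theorem 3

By passing to subsequences, it suffices to consider sequences of parameters with $N\to\infty$ and $\rho_N\to\rho\in[0,1]$.

#### 2.2.1 Some useful facts

Let $\Pi_{\mathcal C}$ denote the projection on a closed convex cone $\mathcal C$ in a Euclidean space. Recall that
$$
|\Pi_{\mathcal C}\xi|=\sup\{\langle y,\xi\rangle:y\in\mathcal C,\ |y|\le1\},\qquad \langle\Pi_{\mathcal C}\xi,\xi\rangle=|\Pi_{\mathcal C}\xi|^2 .
$$
Put $\mathcal M_m:=\{y\in\mathbb R^m:y_1\ge\dots\ge y_m\}$ and $\mathcal M_m^+:=\{y\in\mathcal M_m:y_m\ge0\}$.

**Fact 2** *Let $\xi$ be standard normal in $\mathbb R^m$, let $z\ge1$, and put $\theta=1-z^{-2}$. Then*
$$
\mathbb Ee^{\theta|\Pi_{\mathcal M_m}\xi|^2/2}=\prod_{i=1}^m\Big(1+\frac{z-1}{i}\Big),\qquad
\mathbb Ee^{\theta|\Pi_{\mathcal M_m^+}\xi|^2/2}=\prod_{i=1}^m\Big(1+\frac{z-1}{2i}\Big)=:\pi_m(z).
$$

Indeed, $|\Pi_{\mathcal C}\xi|^2$ is a mixture of chi-square laws weighted by the conic intrinsic volumes of $\mathcal C$ (see McCoy and Tropp [20]). Each expectation is therefore the generating polynomial of these volumes, evaluated at $z$. The two cones are Weyl chambers, whose polynomials are given by Kabluchko, Vysotsky and Zaporozhets [17].

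The two products are at most $(em)^{z-1}$ and $(em)^{(z-1)/2}$. Moreover,
$$
\log\pi_m(z)=\frac{z-1}2\log m+O(1),\qquad \mathbb E|\Pi_{\mathcal M_m^+}\xi|^2=\sum_{i=1}^m\frac1{2i}, \tag{7}
$$
where the first relation is uniform for bounded $z$.

The next fact is the Hammersley–Kingman–Biggins theorem (see Biggins [4] and Shi [24]).

**Fact 3** *Consider a branching random walk in which every individual has the same finite number of children, at least two. Let the displacement vectors $(\Delta_i)$ of different families be iid, with arbitrary dependence within a family. Suppose that $\mathbb E\sum_ie^{\theta\Delta_i}<\infty$ for some $\theta>0$. Then the largest position in generation $L$, divided by $L$, converges almost surely to*
$$
\inf_{\theta>0}\ \theta^{-1}\log\mathbb E\sum_ie^{\theta\Delta_i}.
$$

We also need the inequalities of Ehrhard [14] and Royen [23]. Let $\Phi$ be the standard normal distribution function.

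**Fact 4** *Let $Y$ and $Y'$ be continuous seminorms of the Wiener path on a compact interval. Then $u\mapsto\Phi^{-1}(\mathbb P(Y\le u))$ is concave on $(0,\infty)$, and $\mathbb P(Y\le u,\,Y'\le u)\ge\mathbb P(Y\le u)\,\mathbb P(Y'\le u)$.*

#### 2.2.2 The upper bound

Cut the line into cells of length $\ell:=a/N$. For $g=K_x$, let $\bar g$ be obtained by averaging $g$ over each cell. When $k=0$, we first move $x$ to a nearest grid point. In both cases $\|\bar g\|_2\le\|g\|_2$.

Averaging $g$ amounts to replacing $W$ by its polygonal interpolation. Hence $|W(g)-W(\bar g)|\le2V(K)\omega$, where $\omega$ is the modulus of continuity of $W$ on $[-3\tau,3\tau]$ at distance $\ell$. The usual bound on this modulus gives $\mathbb E\omega\le M\{\ell\log(\tau/\ell)\}^{1/2}\le M\sqrt a$. By (4),
$$
S\le\bar S+O_{\mathbb P}(1),\qquad\text{where}\quad \bar S:=\sup_{\bar g\neq0}|W(\bar g)|/\|\bar g\|_2 .
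$$
Put $m:=\lceil3b/\ell\rceil+2$, so that $\log m=(1-\rho+o(1))N$. Fix $z>1$ and put $\theta=1-z^{-2}$. We claim that
$$
\mathbb Ee^{\theta\bar S^2/2}\le M\,(\tau/b)\,m^{\beta_k(z)}. \tag{8}
$$

Suppose that $k=0$. There are at most $M(\tau/b)m$ choices of center and sign. For each choice, $\pm\bar g$ lies in a cone isometric to $\mathcal M_m^+$. Fact 2 gives (8), since $1+(z-1)/2=\beta_0(z)$.

Suppose that $k\ge1$. Cover $[0,\tau]$ by $\lceil\tau/b\rceil$ intervals of length $b$. For $x$ in one of them, the support of $g$ lies in a fixed run of $m$ cells, and the turning points can be taken in that run. Fix the cells containing the turning points and the directions of monotonicity. There are at most $2^{k+1}m^k$ choices. The cell values of $\bar g$ then lie in a product of the following cones:

- at most $k$ lines, one for each cell containing a turning point;
- $k-1$ cones isometric to some $\mathcal M_j$ with $0\le j\le m$, for the inner pieces;
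- two cones isometric to some $\mathcal M_j^+$ with $0\le j\le m$, for the outer pieces, which have constant sign because they are monotone and vanish at infinity.

The projections on these factors are independent. By Fact 2, the exponential moment for the product cone is at most $z^k(em)^{k(z-1)}$. Summing over all choices proves (8).

By (8) and Markov's inequality, $\bar S^2/N\le2\{\rho+(1-\rho)\beta_k(z)\}/\theta+o_{\mathbb P}(1)$. Using (3) and optimizing over $z$, we obtain
$$
\limsup N^{-1/2}\,\mathbb ES\le c_k(\rho)^{1/2}.
$$

#### 2.2.3 A tree of intervals

In this section $\rho<1$. Put $\kappa:=\max(k,1)$, fix integers $r\ge4$ and $m\ge2$, and set
$$
\ell_j:=\frac{rb}{\kappa}(4mr)^{-j},\qquad L:=\max\{j:\ell_j\ge2a\}\sim\frac{(1-\rho)N}{\log(4mr)} .
$$

*The tree.* Place $\lfloor\tau/b\rfloor$ consecutive *blocks* of length $b$ in $[0,\tau]$. Cut each block into $\kappa$ equal intervals, called *roots*, and give these alternating signs, starting with $+$. The roots are the nodes of generation $0$.

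A node of generation $j-1$ is an interval of length $4m\ell_j$. Divide it into *cells* of length $\ell_j$ by points $t_0<\dots<t_{4m}$. Its $m$ children are the intervals of length $\ell_j/r=4m\ell_{j+1}$ centered at $t_{m+1},\dots,t_{2m}$.

The *core* of a cell is the open interval left after removing a length $\ell_j/(2r)$ at each end. Children do not meet the cores of their parent. Hence all cores, over all nodes, are disjoint.

*The displacements.* Let $u$ be a node of generation $j\ge1$. Among the cells of its parent, label those to the right of the center of $u$ by $1,\dots,m$, and those to the left by $-1,\dots,-m$, moving outwards.

For $y\in\mathbb R^{2m}$, let $\mathsf U_uy$ equal $\pm y_i\{(1-1/r)\ell_j\}^{-1/2}$ on the core of cell $i$, and zero elsewhere. The sign is that of the root. The relation $\langle y,\xi_u\rangle=W(\mathsf U_uy)$ defines a standard normal vector $\xi_u$. Let
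$$
\mathcal C:=\{y\in\mathbb R^{2m}: y_1\ge\dots\ge y_m\ge0,\ \ y_{-1}\ge\dots\ge y_{-m}\ge0\},
$$
with the additional constraints $y_{-i}=y_i$ when $k=0$. Put $\Delta_u:=\frac12|\Pi_{\mathcal C}\xi_u|^2$. By Fact 2,
$$
\mathbb Ee^{(1-z^{-2})\Delta_u}=\pi_m(z)^d,\qquad\text{where } d=1\text{ if }k=0,\text{ and } d=2\text{ if }k\ge1. \tag{9}
$$
The exponential moments of order $\theta\ge1$ are infinite.

The displacements of the children of a node depend only on the noise in the cores of that node. By disjointness and scaling, the $\Delta_u$ therefore define independent, identically distributed branching random walks, one for each root.

*The kernels.* A *selection* $v$ consists of a block and of one node of generation $L$, called a leaf, below each root of that block. The leaves and their ancestors other than the roots form a set of $\kappa L$ nodes.

Let $u$ be one of these nodes, of generation $j$. Translate its $2m$ labeled cells so that the center of $u$ moves to the center of the selected leaf contained in $u$. The translation has length at most $\ell_j/(2r)$. Let $\mathsf A_uy$ equal $\pm y_i\ell_j^{-1/2}$ on the translated cell $i$, and zero elsewhere, again with the sign of the root. For $y=(y_u)\in(\mathbb R^{2m})^{\kappa L}$, put
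$$
\mathsf U^vy:=\sum_u\mathsf U_uy_u,\qquad \mathsf A^vy:=\sum_u\mathsf A_uy_u .
$$

**Lemma 3** *The map $\mathsf U^v$ is an isometry, and $\|\mathsf A^v-\mathsf U^v\|\le\eta:=3/\sqrt r$. If $y\in\mathcal C^{\kappa L}$ is nonzero, then $\mathsf A^vy=K_x$ almost everywhere, for some $K\in\mathcal K_k(a,b)$ and $x\in[0,\tau]$.*

**Proof.** The first assertion holds because the cores are disjoint.

Both $\mathsf U_uy_u$ and $\mathsf A_uy_u$ are supported in the parent of $u$. Different roots thus contribute orthogonal functions, and it suffices to bound the norm for one root. Index its nodes by their generations, and put $D_j:=\mathsf A_jy_j-\mathsf U_jy_j$. Each translated cell contains the core of the original cell. Therefore
$$
\|D_j\|_2^2=2\big(1-\sqrt{1-1/r}\big)|y_j|^2\le\frac2r|y_j|^2,\qquad \|D_j\|_\infty\le\ell_j^{-1/2}|y_j| .
$$
For $i<j$, the function $D_j$ is supported in an interval of length $\ell_{j-1}/r\le\ell_ir^{-(j-i)}$. By the Cauchy–Schwarz inequality,
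$$
|\langle D_i,D_j\rangle|\le\sqrt{2/r}\;r^{-(j-i)/2}\,|y_i|\,|y_j| .
$$
Since $r\ge4$, it follows that
$$
\Big\|\sum_jD_j\Big\|_2^2\le\Big(\frac2r+2\sqrt{\frac2r}\sum_{s\ge1}r^{-s/2}\Big)\sum_j|y_j|^2\le\frac9r\sum_j|y_j|^2 .
$$

Now let $y\in\mathcal C^{\kappa L}$. Within each root, $\mathsf A^vy$ has the sign of the root, and its absolute value decreases away from the center of the leaf. When $k=0$, it is symmetric about that center. Since the signs alternate, the $\kappa$ centers serve as turning points, for a suitable choice of the values at the jumps.

The function is constant on an interval of length $\ell_L\ge2a$ on each side of each center, so its inner radius is at least $a$. Its support lies in one block. We may therefore take for $x$ the center of the first leaf. □

#### 2.2.4 The lower bound

If $\rho=1$, consider $\lfloor\tau/(2a)\rfloor$ disjoint translates of the uniform kernel of radius $a$. They give independent standard normal variables, so $\mathbb ES\ge(1+o(1))\sqrt{2N}$, as required.

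Suppose now that $\rho<1$, and use the construction of §2.2.3.

*Step 1: a selection with a large total displacement.* Put
$$
w:=\big\lfloor m^{\rho/(\kappa(1-\rho))}\big\rfloor,\qquad s_m:=\inf_{z>1}\frac{\log(wm)+d\log\pi_m(z)}{1-z^{-2}} .
$$
Let $P_j$ be the distribution function of the largest position in generation $j$ below one root. Let $\widetilde P_j$ be its analogue for the walk in which each individual has $w$ independent families of $m$ children. Then $P_0=\widetilde P_0$ and
$$
P_j(t)=\mathbb E\prod_{i=1}^mP_{j-1}(t-\Delta_i),\qquad \widetilde P_j(t)=\Big\{\mathbb E\prod_{i=1}^m\widetilde P_{j-1}(t-\Delta_i)\Big\}^w .
$$
Jensen's inequality and induction give $\widetilde P_j\ge P_j^{\,w^j}$.

Fix $\epsilon\in(0,1)$ and put $t:=(1-\epsilon)s_mL$. By Fact 3 and (9), $\widetilde P_L(t)\to0$. Hence, eventually,
$$
1-w^L\{1-P_L(t)\}\le P_L(t)^{w^L}\le\tfrac12,\qquad\text{so that}\quad 1-P_L(t)\ge\tfrac12w^{-L}.
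$$

The number of blocks is eventually at least $w^{\kappa L}$. For $\rho=0$ this is clear, since $w=1$. For $\rho>0$ it follows from
$$
\limsup\frac{\kappa L\log w}N\le\rho\,\frac{\log m}{\log(4mr)}<\rho .
$$
In a given block, all $\kappa$ walks exceed $t$ with probability at least $2^{-\kappa}w^{-\kappa L}$, and the blocks are independent. So, with probability at least $1-\exp(-2^{-\kappa})$, there is a selection $v$ for which $y^v:=(\Pi_{\mathcal C}\xi_u)_u$ satisfies
$$
W(\mathsf U^vy^v)=|y^v|^2\ge2\kappa(1-\epsilon)s_mL. \tag{10}
$$

*Step 2: passage to a kernel.* There are at most $(\tau/b)m^{\kappa L}\le e^{(\kappa+o(1))N}$ selections. By (7), the intersection of $\mathcal C^{\kappa L}$ with the unit ball has Gaussian width at most
$$
\{\kappa L(1+\log m)\}^{1/2}\le\{(\kappa+o(1))N\}^{1/2}.
$$
Lemmas 1 and 3 show that, with probability tending to one,
$$
W\big((\mathsf U^v-\mathsf A^v)y\big)\le3\eta\sqrt{\kappa N}\,|y|\qquad\text{for all }v\text{ and all }y\in\mathcal C^{\kappa L}. \tag{11}
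$$
When (10) and (11) both hold, we use the kernel $\mathsf A^vy^v$, whose norm is at most $(1+\eta)|y^v|$. This gives
$$
S\ge\frac{\{2\kappa(1-\epsilon)s_mL\}^{1/2}-3\eta\sqrt{\kappa N}}{1+\eta}.
$$
The probability of this event is bounded away from zero. By (3), the same bound holds for $\mathbb ES$, up to an additive $O(1)$. Letting $\epsilon\to0$, we obtain
$$
\liminf\frac{\mathbb ES}{\sqrt N}\ge\frac1{1+\eta}\left[\Big\{\frac{2\kappa(1-\rho)s_m}{\log(4mr)}\Big\}^{1/2}-3\eta\sqrt\kappa\right]. \tag{12}
$$

*Step 3: the constant.* Note that $1+d(z-1)/2=\beta_k(z)/\kappa$. By (7), as $m\to\infty$,
$$
\frac{\log(wm)+d\log\pi_m(z)}{\log m}\to\frac{\rho+(1-\rho)\beta_k(z)}{\kappa(1-\rho)},
$$
uniformly for bounded $z\ge1$. The left side increases with $z$. The limit is at least one and tends to infinity with $z$. Hence the infima over $z>1$, after division by $1-z^{-2}$, also converge. In other words,
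$$
2\kappa(1-\rho)s_m/\log m\to c_k(\rho).
$$
Let $m\to\infty$ and then $r\to\infty$ in (12). Together with §2.2.2, this proves Theorem 3(i). □

#### 2.2.5 The Gumbel limit

Let $\rho>0$, and put $S^\circ:=S_k(a,b,Nb)$. This is a continuous seminorm of the path that dominates the absolute value of a standard normal variable. Thus $\mathbb P(S^\circ=0)=0$, and $0<\mathbb P(S^\circ\le t)<1$ for all $t>0$. By Fact 4, there is an increasing convex function $Q$ on $\mathbb R$, depending on the parameters, such that
$$
\mathbb P(S^\circ\le Q(y))=\Phi(y).
$$

For $\tau'\ge(N+2)b$, we have
$$
\Phi(y)^{\lceil\tau'/(Nb)\rceil}\le\mathbb P\big(S_k(a,b,\tau')\le Q(y)\big)\le\Phi(y)^{\lfloor\tau'/((N+2)b)\rfloor}.
$$
The lower bound follows from the correlation inequality in Fact 4. The upper bound holds because the suprema over intervals at distance $2b$ are independent. Consequently, if $\tau'/(Nb)\to\infty$ and $\mu\in(0,\infty)$, then
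$$
\frac{\tau'}{Nb}\{1-\Phi(y)\}\to\mu\quad\Longrightarrow\quad\mathbb P\big(S_k(a,b,\tau')\le Q(y)\big)\to e^{-\mu}. \tag{13}
$$

We first identify $Q$ on the scale $\sqrt N$. Fix $t>0$, take $y=t\sqrt N$, and define $\tau'$ by $\tau'\{1-\Phi(y)\}=Nb$. Then $\log(\tau'/b)\sim t^2N/2$. By part (i) and (3),
$$
N^{-1/2}S_k(a,b,\tau')\xrightarrow{\ \mathbb P\ }\chi(t):=\Psi_k(t^2/2,1-\rho)^{1/2}.
$$
In view of (13), this forces $N^{-1/2}Q(t\sqrt N)\to\chi(t)$ for every $t>0$.

The function $\chi$ is continuously differentiable. Indeed, for $q>0$ the minimizer $z$ in (1) depends smoothly on $p>0$, and $\partial_p\Psi_k=2/(1-z^{-2})$. For $q=0$ we have $\Psi_k=2p$. In particular,
$$
\chi'\big(\sqrt{2\rho}\big)=\frac{\sqrt{2\rho}}{\theta_k(\rho)\sqrt{c_k(\rho)}} .
$$
The functions $t\mapsto N^{-1/2}Q(t\sqrt N)$ are convex. Their one-sided derivatives therefore converge to $\chi'$, locally uniformly on $(0,\infty)$.

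Now define $y_N$ by $\tau\{1-\Phi(y_N)\}=Nb$, so that $y_N\sim\sqrt{2\rho N}$. For fixed $s$, the convergence of the derivatives gives
$$
Q(y_N+s/y_N)=Q(y_N)+\frac{s+o(1)}{\theta_k(\rho)\sqrt{c_k(\rho)N}} .
$$
By Mills' ratio, (13) applies with $\tau'=\tau$, $y=y_N+s/y_N$ and $\mu=e^{-s}$. Hence $\theta_k(\rho)\sqrt{c_k(\rho)N}\,\{S-Q(y_N)\}$ has a standard Gumbel limit. Taking quantiles gives $u=Q(y_N)+o(N^{-1/2})$, while part (i) and (3) give $u^2\sim c_k(\rho)N$. This proves Theorem 3(ii). □

## 3 Some applications

### 3.1 Averaged kernel estimators

Convex aggregation combines estimators with different bandwidths, using weights computed from the data (see Rigollet and Tsybakov [22]). Allowing all such weights already raises the constant above $2$, even for one fixed kernel such as Epanechnikov's.

**Theorem 4** *Let $K_0$ be an even probability density supported by $[-1,1]$, nonincreasing on $[0,\infty)$ and continuous at $0$. Let $\mathcal A_n$ be the convex hull of $\{h^{-1}K_0(\cdot/h):a_n\le h\le b_n\}$. Assume (2) and $\log b_n/\log a_n\to\rho<1$. Then, for some $\delta>0$ depending only on $K_0$,*
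$$
2+\delta(1-\rho)-o_{\mathbb P}(1)\le\sup_{K\in\mathcal A_n}\sup_{x\in I}\frac{Z_n(K,x)^2}{\log(1/a_n)}\le c_0(\rho)+o_{\mathbb P}(1).
$$
*For the uniform kernel on $[-1,1]$, the middle term converges in probability to $c_0(\rho)$.*

**Proof.** Write $a=a_n$, $b=b_n$ and $N=\log(1/a)$. Choose $\sigma>0$ such that $K_0\ge K_0(0)/2$ on $[-\sigma,\sigma]$. Then $\mathcal A_n\subset\mathcal K_0(\sigma a/4,b)$, which gives the upper bound. The last assertion is Remark 1, 2°. By Lemma 2, it suffices to prove the lower bound for $Z$.

Let $e_{h,x}$ be $K_0((x-\cdot)/h)$, normalized in $L^2$. For $h'\le h$ we have $0\le\langle e_{h,x},e_{h',x}\rangle\le M\sqrt{h'/h}$. Put
$$
\mathcal X:=I\cap aN^2\mathbb Z,\qquad E:=\mathcal X+[-a,a],\qquad h_j:=b2^{-j}\quad\text{for }1\le j\le L:=\lfloor\tfrac12\log_2(b/a)\rfloor .
$$
Eventually $h_j\ge aN^2$, so $\|e_{h_j,x}1_E\|_2\le M/N$. Hence $W(e_{h_j,x}1_E)=o_{\mathbb P}(1)$, uniformly in $j\le L$ and $x\in\mathcal X$.

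Let $x^*$ maximize the independent variables $W(e_{a,x})$, $x\in\mathcal X$. The maximum is $(1+o_{\mathbb P}(1))\sqrt{2N}$, and $x^*$ is independent of the noise outside $E$. Given $x^*$, the variables $Y_j:=W(e_{h_j,x^*}1_{E^c})$ are thus centered normal, with variances $1-o(1)$. The sum $\sum_jY_j^+$ eventually has mean at least $L/3$, and its second moment is at most $L^2$. By the Paley–Zygmund inequality, it exceeds $L/6$ with probability at least $1/36$.

Put $g:=\sum_{j:Y_j>0}e_{h_j,x^*}$. Then $\|g\|_2^2\le M_0L$, with $M_0$ depending only on $K_0$, and $\langle g,e_{a,x^*}\rangle\le M(a/b)^{1/4}$. Moreover $W(g)\ge L/7$, with probability bounded away from zero. On this event, the positive combination $\sqrt{2N}\,e_{a,x^*}+g/(7M_0)$ gives
$$
\sup_{K\in\mathcal A_n}\sup_{x\in I}Z(K,x)^2\ge2N+\frac{L}{49M_0}-o_{\mathbb P}(N).
$$
Gaussian concentration, as in (3), completes the proof. □

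### 3.2 Kernel failure rate estimation

Let $\lambda:=f/(1-F)$ be the failure rate, and put $\lambda_{n,K}:=f_{n,K}/(1-F_n)$.

**Corollary 1** *Theorems 1 and 2 remain true, under their respective assumptions, when $Z_n(K,x)$ is replaced by*
$$
\frac{\sqrt n}{\|K\|_2}\Big\{\lambda_{n,K}(x)-\frac{f_K(x)}{1-F(x)}\Big\}\Big\{\frac{1-H(x)}{\lambda(x)}\Big\}^{1/2}.
$$

**Proof.** Since $(1-H)/\lambda=(1-F)^2/\varphi$, this expression equals
$$
\frac{1-F(x)}{1-F_n(x)}\,Z_n(K,x)+\frac{f_K(x)}{\|K\|_2}\cdot\frac{\sqrt n\,(F_n-F)(x)}{(1-F_n(x))\sqrt{\varphi(x)}} .
$$
By Fact 1 and (4), it is $\{1+O_{\mathbb P}(n^{-1/2})\}Z_n(K,x)+O_{\mathbb P}(\sqrt{b_n})$, uniformly in $K$ and $x$. Both errors are negligible in each theorem. □

### 3.3 Asymptotic certainty and confidence bands

Let $\varphi_n$ be a positive estimator of $\varphi$, and put $d_n:=\sup_I|\varphi_n/\varphi-1|$. Because Theorem 1 is uniform in $(a,b)$, each kernel need only be charged for the scales that it uses. Define
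$$
B_{n,K}(x):=\|K\|_2\left\{\frac{\varphi_n(x)}n\;c_k\!\Big(\frac{\log b(K)}{\log a(K)}\Big)\log\frac1{a(K)}\right\}^{1/2}.
$$

**Corollary 2** (i) *Under the assumptions of Theorem 1, if $d_n=o_{\mathbb P}(1)$, then*
$$
\sup_{(a,b)\in\mathcal H_n}\left|\sup_{K\in\mathcal K_k(a,b)}\sup_{x\in I}\frac{|f_{n,K}(x)-f_K(x)|}{B_{n,K}(x)}-1\right|=o_{\mathbb P}(1).
$$

(ii) *Under the assumptions of Theorem 2, if $d_n=o_{\mathbb P}(1/\log n)$, then, for each $\alpha\in(0,1)$, the probability that*
$$
|f_{n,K}(x)-f_K(x)|\le\|K\|_2\sqrt{\frac{\varphi_n(x)}n}\left\{u_n-\frac{\log(-\log(1-\alpha))}{\theta_k(\rho)\,u_n}\right\}
$$
*for all $K\in\mathcal K_k(a_n,b_n)$ and all $x\in I$ tends to $1-\alpha$.*

**Proof.** For the upper bound in (i), note that $K\in\mathcal K_k(a(K),2b(K))$. Apply Theorem 1 with $2b_n$ in place of $b_n$, and use the continuity of $c_k$.

For the lower bound, (1) gives
$$
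c_k\Big(\frac{\log b}{\log a}\Big)\log\frac1a=\inf_{z>1}\frac{2\{\log(1/a)+(\beta_k(z)-1)\log(b/a)\}}{1-z^{-2}} .
$$
This quantity increases with the interval $[a,b]$. For $K\in\mathcal K_k(a,b)$, its value at $(a(K),b(K))$ is therefore at most its value at $(a,b)$, and Theorem 1 applies again.

Part (ii) follows from Theorem 2, because $u_n^2d_n=o_{\mathbb P}(1)$. □

As in [21], these bands control the random error. They cover the smoothed density $f_K$, and the bias $f_K-f$ must be treated separately. They hold simultaneously over the class, so the kernel may be chosen after seeing the data, and differently at each point $x$. For $K=h^{-1}K_0(\cdot/h)$ with a fixed $K_0\in\mathcal K_k$, the half-width $B_{n,K}$ is asymptotically the one found in [21].

## References

[1] Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* **85**, 732–765.

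[2] Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.

[3] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

[4] Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* **8**, 446–459.

[5] Bolthausen, E., Deuschel, J.-D. and Giacomin, G. (2001). Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *Ann. Probab.* **29**, 1670–1692.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[7] Burke, M. D., Csörgő, S. and Horváth, L. (1988). A correction to and improvement of "Strong approximations of some biometric estimates under random censorship". *Probab. Theory Related Fields* **79**, 51–57.

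[8] Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* **25**, 1–25.

[9] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818.

[10] Deheuvels, P. and Einmahl, J. H. J. (2000). Functional limit laws for the increments of Kaplan–Meier product-limit processes and applications. *Ann. Probab.* **28**, 1301–1335.

[11] Deheuvels, P. and Ouadah, S. (2013). Uniform-in-bandwidth functional limit laws. *J. Theoret. Probab.* **26**, 697–721.

[12] Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring. *J. Multivariate Anal.* **25**, 299–310.

[13] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

[14] Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

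[15] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

[16] Kabluchko, Z. (2026). Ornstein–Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.

[17] Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* **27**, 880–918.

[18] Lifshits, M. A. (1995). *Gaussian Random Functions.* Kluwer.

[19] Major, P. and Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16**, 1113–1132.

[20] McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926–963.

[21] Ouadah, S. (2012). Uniform-in-bandwidth kernel estimation for censored data. Preprint, hal-00766349.

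[22] Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280.

[23] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**, 139–145.

[24] Shi, Z. (2015). *Branching Random Walks.* Lecture Notes in Mathematics **2151**, Springer.
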